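# Tight Dimension-Free Complexity of Adaptive Optimization with a Moving Average Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Xu, Yin, Jin and Yang showed that a large first-order momentum gives Adam-type methods the $O(1/\epsilon^4)$ complexity of SGD on smooth non-convex problems. Their proof loses a factor $\rho^{5/2}$, where $\rho=1+G/G_0$, $G$ bounds the entries of the stochastic gradients along the run, and $G_0$ is the stabilizing constant. We determine how much of this loss is necessary when the dimension is unrestricted, the step size and momentum schedules are deterministic, and the output is an iterate. Our lower bounds assume $4\epsilon\le G\le\sigma/3$, where $\sigma^2$ bounds the variance, and a non-trivial initial gap.

First, every coordinate-wise averaging rule for the second moment loses $\Omega(\rho^{3/2})$ under every schedule. This includes Adam, AMSGrad and AdaFom. Second, AMSGrad attains $\rho^{3/2}$, and so does Adam with a long enough second-order memory. Without momentum, or with the step sizes allowed by the earlier analysis, they lose $\Omega(\rho^2)$. Third, if Adam's second-order momentum parameter satisfies $1-\beta'\ge C\epsilon^2/(\rho\sigma^2)$ and $G_0\le\epsilon^2/G$, its best loss over all schedules is $\Theta(\rho^2)$. This threshold on $1-\beta'$ is sharp up to a constant.

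## 1 Introduction

Adam (Kingma and Ba, 2015) and its relatives combine a moving average of stochastic gradients with a coordinate-wise step size. To minimize $F:\mathbb R^d\to\mathbb R$, they draw a stochastic gradient $g_t=\mathcal O_F(x_t)$ and update

$$
v_t=\beta_tv_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\eta_t\,s_t\circ v_t,\qquad s_t=\frac1{\sqrt{u_t}+G_0},
\tag{1}
$$

where $u_t$ estimates the second moment.

Guo et al. (2021) analyzed this whole family at once. They require of $s_t$ only that its entries lie in an interval $[c_l,c_u]$. For Adam, AMSGrad and AdaFom alike, this holds with $c_l=1/(G+G_0)$ and $c_u=1/G_0$ when $\|g_t\|_\infty\le G$. In particular, they place no condition on Adam's second-order momentum parameter $\beta'$.

Their dependence on $\epsilon$ is optimal (Arjevani et al., 2023), which leaves the dependence on $\rho=c_u/c_l$. Let $T_0=L\Delta\sigma^2/\epsilon^4$ be the complexity of SGD, where $L$ is the smoothness constant and $\Delta$ is the initial gap. Their proof needs $1-\beta\lesssim\epsilon^2/(\rho\sigma^2)$ and $\eta\lesssim(1-\beta)\sqrt{c_l}/(Lc_u^{3/2})$, which gives $O(\rho^{5/2}T_0)$ iterations. Since the default value of $G_0$ is $10^{-8}$, this factor can dominate the bound.

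We find the correct exponents, and they differ within the family. No coordinate-wise averaging rule can beat $\rho^{3/2}T_0$, whatever deterministic sequences $\eta_t,\beta_t$ it uses. AMSGrad attains this bound with a step size about $\rho$ times larger than the earlier analysis allows. Momentum is essential for this, since the momentum-free method needs $\Omega(\rho^2T_0)$ iterations.

For Adam the answer depends on $\beta'$. When $G_0\le\epsilon^2/G$, its optimally tuned complexity jumps from $\Theta(\rho^{3/2}T_0)$ to $\Theta(\rho^2T_0)$ as $1-\beta'$ crosses a constant-factor window around

$$\gamma_*=\frac{\epsilon^2}{\rho\sigma^2}.$$

In this regime, leaving $\beta'$ unrestricted therefore costs a factor of order exactly $\sqrt\rho$.

The lower bounds concern the actual algorithms, with $s_t$ computed from the gradients they observe. They hold for all iterates simultaneously, with probability one. Table 1 summarizes the results.

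**Table 1.** Complexity divided by $T_0$, up to absolute constants. The bound of Guo et al. is $\rho^{5/2}$. Lower bounds assume $4\epsilon\le G\le\sigma/3$, $L\Delta\ge C\epsilon^2$ and unrestricted dimension.

| Second-moment rule | Deterministic schedules allowed | Lower | Upper |
|---|---|---|---|
| Any averaging rule | all | $\rho^{3/2}$ | $\rho^2$ |
| Any averaging rule | $L\eta_t\le G_0(1-\beta_t)$, which includes those of Guo et al. | $\rho^2$ | $\rho^2$ |
| AMSGrad | all | $\rho^{3/2}$ | $\rho^{3/2}$ |
| Adam, $u_0=g_0^2$, $1-\beta'\le\gamma_*/36$ | all | $\rho^{3/2}$ | $\rho^{3/2}$ |
| Adam, $1-\beta'\ge C\gamma_*$, $G_0\le\epsilon^2/G$ | all | $\rho^2$ | $\rho^2$ |

## 2 Related Work

**Upper Bounds for Adaptive Methods.** Défossez et al. (2022) obtain bounds that are logarithmic in $1/G_0$ but grow with the dimension. Wang et al. (2023) reach the order $1/\epsilon^4$ under coordinate-wise noise conditions. The dimension-free bounds of Zaheer et al. (2018), Guo et al. (2021) and Li et al. (2023) are polynomial in $1/G_0$. Of these, the bound of Zaheer et al. for the momentum-free method gives $\rho^2$ once $\beta'$ is close enough to one.

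Our general $\rho^2$ upper bound is a small modification of the proof of Guo et al. Our $\rho^{3/2}$ upper bound uses a kinetic energy argument, of the kind that Barakat and Bianchi (2021) applied to Adam. We are not aware of an earlier bound with exponent $3/2$ in this setting.

**Lower Bounds and Counterexamples.** Arjevani et al. (2023) prove $\Omega(T_0)$ for all algorithms. Since SGD attains it, such a bound cannot detect $\rho$. The closest work in technique is the lower bound for SGD of Drori and Shamir (2020). We borrow two of their ideas: placing symmetric noise in a fresh direction at each step, and interpolating a prescribed trajectory by a function bounded from below.

Reddi et al. (2018) showed that a quickly forgotten second moment can make Adam move in the wrong direction. Zhang et al. (2022) identified a divergence region for fixed momentum parameters. Ferbach et al. (2026) found an instability when the first-order momentum tends to one and $\beta'$ is fixed. Kim (2026) proves a lower bound in terms of second-moment memory, and Kim and Fan (2026) prove an $\ell_1$ lower bound for a shared stabilizer under heavy-tailed noise. To our knowledge, none of these determines the dependence on $\rho$ under optimal tuning.

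## 3 Notations and Preliminaries

**Notations and Definitions.** We write $\|\cdot\|$ for the Euclidean norm, $\gamma_t=1-\beta_t$ and $S_t=\operatorname{diag}(s_t)$. The letters $c,C$ denote positive absolute constants.

A *schedule* is any deterministic sequence $\eta_t>0$, $\beta_t\in[0,1)$. It may depend on the horizon $T$ and on all problem constants. We set $v_{-1}=0$. The choice $\beta_0=0$ starts the average at $g_0$, and bias correction of $v_t$ can be absorbed into $\eta_t$.

**Assumption 1.**
- $\nabla F$ is $L$-Lipschitz and $F(x_0)-\inf F\le\Delta$.
- Each oracle call uses fresh randomness. The law of $\mathcal O_F(x)$ depends only on $x$, its mean is $\nabla F(x)$, and $\mathbb E\|\mathcal O_F(x)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.** The vector $s_t$ is determined by $g_0,\dots,g_t$, and $0<c_l\le s_{t,i}\le c_u$ almost surely.

**Definition 1.** An *averaging rule* sets $u_{t,i}=h_t(g_{0,i},\dots,g_{t,i})$, where $h_t$ always lies between the smallest and the largest square of its arguments.

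**Remark:** Adam is the rule $u_t=\beta'_tu_{t-1}+(1-\beta'_t)g_t^2$ with $\beta'_0=0$. The initialization $u_0=g_0^2$ corresponds to $\beta'_t=\beta'$ for $t\ge1$. Bias correction corresponds to $\beta'_t=\beta'(1-\beta'^{\,t})/(1-\beta'^{\,t+1})\le\beta'$. AdaFom takes $\beta'_t=t/(t+1)$, and AMSGrad takes the running maximum of Adam's sequence. All of these are averaging rules.

**Definition 2.** Fix an averaging rule and a schedule. An instance satisfying Assumption 1 is *$T$-hard* if, with probability one, $\|g_t\|_\infty\le G$ for all $t<T$ and $\|\nabla F(x_t)\|>\epsilon$ for all $t\le T$.

On a $T$-hard instance, Assumption 2 holds with $c_l=1/(G+G_0)$ and $c_u=1/G_0$.

We use the known variance recursion of the moving average (Wang et al., 2017) in summed form.

**Lemma 1.** Suppose Assumptions 1 and 2 hold, $\eta_t=\eta$ and $\gamma_t=\gamma$. Let $V_t=\langle v_t,S_tv_t\rangle$ and $\mathcal V=\sum_{t<T}\mathbb EV_t$. Then

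$$
\mathcal E:=\sum_{t<T}\mathbb E\|v_t-\nabla F(x_t)\|^2\le\frac{2L\Delta}\gamma+\gamma\sigma^2T+\frac{L^2\eta^2c_u}{\gamma^2}\,\mathcal V .
$$

## 4 Tight Analysis of Adaptive Methods for Non-Convex Minimization

We begin with the upper bounds.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\epsilon\le\sigma$. Let $1-\beta_t=\gamma=\gamma_*/36$ for all $t$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\epsilon^2$ in each of the following cases.

(a) $\eta_t=\gamma/(2Lc_u)$ and $T\ge7200\,\rho^2T_0$.

(b) $(1-\gamma)s_t\le s_{t-1}$ coordinate-wise for $t\ge1$, $\eta_t=\gamma/(L\sqrt{c_lc_u})$, and $T\ge1440\,\rho^{3/2}T_0$.

**Remark:** The condition on $s_t$ in (b) always holds for AMSGrad. For Adam with $\beta'_t=\beta'$ for $t\ge1$, we have $s_t\le s_{t-1}/\sqrt{\beta'}$. The condition then holds if $1-\gamma\le\sqrt{\beta'}$, and in particular if $1-\beta'\le\gamma_*/36$.

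For the lower bounds we let $\rho=1+G/G_0$ and assume

$$
G_0>0,\qquad 4\epsilon\le G\le\sigma/3,\qquad L\Delta\ge C\epsilon^2.
\tag{2}
$$

**Theorem 2.** Suppose (2) holds. Fix any averaging rule and any schedule.

(a) A $T$-hard instance exists for every $T\le c\rho^{3/2}T_0$.

(b) If $L\eta_t\le G_0\gamma_t$ for all $t$, or if $\gamma_t\ge C\gamma_*$ for all $t$, a $T$-hard instance exists for every $T\le c\rho^2T_0$.

**Remark:** The first case of (b) contains the constant and decreasing step sizes analyzed by Guo et al. The second contains every fixed momentum parameter, including zero, once $\epsilon$ is small.

**Theorem 3.** Suppose (2) holds. Consider Adam with $\beta'_t\le\beta'$ for all $t$, where $1-\beta'\ge C\gamma_*$. A $T$-hard instance exists for every $T\le c\rho^2T_0$ in each of the following cases.

(a) $G_0\le\epsilon^2/G$, and the schedule is arbitrary.

(b) $L\Delta\ge CG_0^2$, $\eta_t$ is constant, $\beta_0=0$, and $\beta_t$ is constant for $t\ge1$.

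**Discussions.** The dimension of the hard instances is finite, but we do not quantify it. The theorems therefore limit dimension-free guarantees and do not conflict with bounds that grow with $d$. The bound $\|g_t\|_\infty\le G$ holds along every possible run, which is what Assumption 2 needs. We do not claim it at points that the algorithm cannot visit.

### 4.1 Sketch of Analysis

Noise concentrated on one coordinate gives that coordinate the scaling $c_l$. Noise spread over many coordinates leaves their scaling close to $c_u$. We keep a gradient of norm $2\epsilon$ in slow coordinates, which gradually lowers $F$. We then use the motion of fast coordinates to offset this decrease.

**Two reductions.** Replacing $F(x)$ by $F(\ell x)/\ell$ and $\eta_t$ by $\eta_t/\ell$ preserves the gradients along the run, as well as $L\Delta$ and $L\eta_t$. So it suffices to treat $L=L_0$ for an absolute constant $L_0\ge1$ of our choice.

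We may also assume $\beta_0=0$. Indeed, let $\alpha_t=1-\prod_{s\le t}\beta_s$. Then $v_t/\alpha_t$ is a moving average with parameters $\gamma_t/\alpha_t\ge\gamma_t$, used with step sizes $\alpha_t\eta_t\le\eta_t$. This change preserves the hypotheses of both theorems.

**Epochs.** Let $m_t=\eta_t/G_0$. We call $\tau_t=\sum_{s<t}m_s$ the *sample times*. Put $t_0=0$. Let $t_{j+1}$ be the first $t<T$ with $\sum_{s=t_j+1}^t\gamma_s\ge1/8$. If there is none, put $t_{j+1}=T$ and stop. *Epoch* $j$ is the interval $E_j=[\tau_{t_j},\tau_{t_{j+1}}]$, and it satisfies

$$
\sum_{t_j<t<t_{j+1}}\gamma_t<\tfrac18 .
\tag{3}
$$

Its *window* is $B_j=\{t_{j-1}+1,\dots,t_j\}$, with $B_0=\{0\}$. For $t\in B_j$, let $w_t=\gamma_t\prod_{s=t+1}^{t_j}\beta_s$ be the weight of $g_t$ in $v_{t_j}$. Let $w^j\in\mathbb R^T$ have these entries on $B_j$ and zeros elsewhere, and define

$$e_j=w^j/\|w^j\|,\qquad p_j=\tfrac\sigma2\|w^j\|.$$

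We have $\sum_{t\in B_j}w_t=1-\prod_{t\in B_j}\beta_t\ge1-e^{-1/8}\ge1/9$. The windows are disjoint, so Cauchy–Schwarz gives

$$
\sum_jp_j^{-2}\le324\,T/\sigma^2.
\tag{4}
$$

**Paths.** Let $\kappa=(1+1/\rho)/\rho$, $b_0^2=4\kappa\epsilon^2$ and $q_0=(2\epsilon,0)$. Note that $4\epsilon^2/\rho\le b_0^2\le8\epsilon^2/\rho$.

A pair of functions $q:[0,\tau_T]\to\mathbb R^2$ and $\psi:[0,\tau_T]\to\mathbb R$ is *admissible* if the following hold on each epoch $E_j$:

- $\|q\|=2\epsilon$ and $0\le\psi\le p_j$, with $q=q_0$ and $\psi=0$ at both endpoints.
- $\psi$ is $p_j$-Lipschitz.
- $q$ is $\lambda_j$-Lipschitz, where $\lambda_j\le16p_j$ and $2\epsilon\kappa\lambda_j\le7p_j^2$.

An admissible pair defines a path $(\zeta,y)\in\mathbb R^2\times\mathbb R^T$ starting at zero. On $(\tau_t,\tau_{t+1})\subset E_j$ we set $\dot\zeta=-\kappa\bar q_t$ and $\dot y=\nu_t$, where

$$
\bar q_t=\beta_t\bar q_{t-1}+\gamma_tq(\tau_t),\qquad
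\nu_t=\beta_t\nu_{t-1}+\gamma_t\big(\tfrac\sigma2\mathbf 1_t-\psi(\tau_t)e_j\big).
\tag{5}
$$

Here $\mathbf 1_0,\dots,\mathbf 1_{T-1}$ is the standard basis of $\mathbb R^T$.

At step $t_j$, the restriction of $\nu$ to $B_j$ equals $p_je_j$. During $E_j$ it equals $P_te_j$, where $P_t=\beta_tP_{t-1}-\gamma_t\psi(\tau_t)$. By (3),

$$
\tfrac34p_j\le P_t\le p_j\qquad(t_j\le t<t_{j+1}).
\tag{6}
$$

At later steps this restriction is only multiplied by factors $\beta_t$. Hence every coordinate of $y$ is non-decreasing, and $y_t>0$ exactly after time $\tau_t$.

For Adam we allow extra coordinates $r$ with an objective $H$. We let $r(\tau)$ be the linear interpolation of noiseless Adam on $H$, started at zero. For Theorem 2, $r$ and $H$ are absent. For $\tau\in E_j$ define

$$
X=(\zeta,y,r),\qquad\Gamma=(q,\ \psi e_j,\ \nabla H(r)),\qquad f(\tau)=\int_0^\tau\langle\Gamma,\dot X\rangle .
$$

The next lemma turns $\Gamma$ and $f$ into the gradients and values of an objective.

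**Lemma 2.** For every $C_1$ there is an $L_0$ with the following property. Suppose $4\epsilon\le G\le\sigma/3$, the pair $(q,\psi)$ is admissible, and $H$ is $C_1$-smooth with $\|\nabla H\|_\infty<G$. Then there is a $T$-hard instance with smoothness $L_0$ and initial gap at most $\max_\tau(\|\Gamma(\tau)\|^2-f(\tau))$.

It remains to keep $f$ from falling. Define the *loss* of epoch $j$ as $\max_{\tau\in E_j}(f(\tau_{t_j})-f(\tau))$, so that $-f$ never exceeds the sum of the losses. The coordinates $\zeta$ lower $f$ at rate at most $b_0^2$.

If $p_j$ is large, the noise stored in the momentum can carry $y$ uphill and repay this decrease. If $p_j$ is small, we rotate $q$, so that the moving average makes little progress.

**Lemma 3.**

(a) Suppose $\zeta$ and $r$ together lower $f$ at rate at most $b^2$, and $p_j^2\ge6b^2$. Then there is an admissible choice on $E_j$ with $q=q_0$, $\psi^2\le6b^2$ and loss at most $6b^4/p_j^2$.

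(b) Suppose $r$ is absent and $p_j^2<6b_0^2$. Then there is an admissible choice on $E_j$ with $\psi=0$ and loss at most $2\sqrt\rho\,b_0^4/p_j^2$.

Summing these losses with (4) gives the exponent $3/2$. When Adam forgets quickly, the factor $\sqrt\rho$ in (b) can be removed. A coordinate gains momentum on a steep descent while its scaling is small, and spends it on a gentle ascent after the scaling has recovered. With many coordinates out of phase, the objective rises at almost all times.

**Lemma 4.** There are absolute constants $N$, $C_1$ and $c_1\in(0,1]$ with the following property. Consider Adam with $\beta'_t\le\beta'<1$. Mark any set of epochs such that $\|w^j\|^2\le c_1(1-\beta')$ for every marked $j\ge1$. Then there is a $C_1$-smooth $H:\mathbb R^N\to\mathbb R$ with $\|\nabla H\|\le C_1G_0$ such that:

- $\frac d{d\tau}H(r(\tau))\ge-C_1G_0^2$ almost everywhere;
- $\frac d{d\tau}H(r(\tau))\ge c_1G_0^2$ on each marked epoch, outside a set of length at most $7$.

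## 5 Conclusion

In the dimension-free setting studied here, the factor $\rho^{5/2}$ in the unified analysis of adaptive methods can be reduced to $\rho^2$ for the whole family, and to $\rho^{3/2}$ when the scaling factors grow slowly. No averaging rule or deterministic schedule improves on $\rho^{3/2}$. For Adam with a short memory and $G_0\le\epsilon^2/G$, no deterministic schedule improves on $\rho^2$. When $G_0>\epsilon^2/G$, we have proved this last statement only for the schedules in Theorems 2(b) and 3(b). The remaining schedules, and the smallest dimension in which the lower bounds hold, are open.

## Appendix A. Proofs of Lemma 1 and Theorem 1

Write $\nabla_t=\nabla F(x_t)$, $\xi_t=g_t-\nabla_t$, $\delta_t=v_t-\nabla_t$ and $\beta=1-\gamma$. Set $x_{-1}=x_0$.

**Proof of Lemma 1.** We have $\delta_t=\beta(\delta_{t-1}+\nabla_{t-1}-\nabla_t)+\gamma\xi_t$. Conditional unbiasedness and convexity of the squared norm give

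$$
\mathbb E\|\delta_t\|^2\le\beta\,\mathbb E\|\delta_{t-1}\|^2+\frac{L^2}\gamma\mathbb E\|x_t-x_{t-1}\|^2+\gamma^2\sigma^2.
$$

Now sum over $t<T$, using $\|\delta_{-1}\|^2=\|\nabla_0\|^2\le2L\Delta$ and $\|x_{t+1}-x_t\|^2\le\eta^2c_uV_t$. ∎

**Proof of Theorem 1.** In both cases $L^2\eta^2c_lc_u\le\gamma^2$ and $L\eta c_u\le1/2$. The first inequality and Lemma 1 give

$$
\sum_{t<T}\mathbb E\|\nabla_t\|^2\le\frac{2\mathcal V}{c_l}+2\mathcal E\le\frac{4\mathcal V}{c_l}+\frac{4L\Delta}\gamma+2\gamma\sigma^2T.
\tag{7}
$$

The second inequality and smoothness give

$$
\sum_{t<T}\mathbb E\langle\nabla_t,S_tv_t\rangle\le\frac\Delta\eta+\frac{\mathcal V}4 .
\tag{8}
$$

*(a)* We have $\langle\nabla_t,S_tv_t\rangle\ge V_t/2-c_u\|\delta_t\|^2/2$. By (8) and Lemma 1,

$$
\frac{\mathcal V}4\le\frac\Delta\eta+\frac{c_u\mathcal E}2\le\frac{3\Delta}{2\eta}+\frac{c_u\gamma\sigma^2T}2+\frac{\mathcal V}8 .
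$$

Thus $\mathcal V\le12\Delta/\eta+4c_u\gamma\sigma^2T$. By (7), the average squared gradient is at most $100\rho L\Delta/(\gamma T)+18\rho\gamma\sigma^2\le\epsilon^2$.

*(b)* Let $z_t=\beta v_{t-1}+\gamma\xi_t$, so that $\gamma\nabla_t=v_t-z_t$. Then

$$
\gamma\langle\nabla_t,S_tv_t\rangle\ge\tfrac12V_t-\tfrac12\langle z_t,S_tz_t\rangle .
$$

For $t\ge1$ we have $S_t\preceq S_{t-1}/\beta$, and $S_{t-1}$ is determined before $\xi_t$ is drawn. Since $\beta\ge1/2$,

$$
\mathbb E\langle z_t,S_tz_t\rangle\le\beta\,\mathbb EV_{t-1}+2c_u\gamma^2\sigma^2.
$$

This also holds for $t=0$ with $V_{-1}=0$. Summing gives $\sum_{t<T}\mathbb E\langle\nabla_t,S_tv_t\rangle\ge\mathcal V/2-c_u\gamma\sigma^2T$.

By (8), $\mathcal V\le4\Delta/\eta+4c_u\gamma\sigma^2T$. By (7), the average squared gradient is at most $20\sqrt\rho L\Delta/(\gamma T)+18\rho\gamma\sigma^2\le\epsilon^2$. ∎

## Appendix B. Proof of Lemma 2

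We need a known interpolation fact; see Azagra et al. (2018) and Drori and Shamir (2020). We include its short proof.

**Lemma 5.** Let $K\ge1$. Suppose finitely many triples $(X_i,f_i,\Gamma_i)$ satisfy, for all $i,k$,

$$
\|\Gamma_i-\Gamma_k\|\le K\|X_i-X_k\|,\qquad|f_k-f_i-\langle\Gamma_i,X_k-X_i\rangle|\le K\|X_i-X_k\|^2.
\tag{9}
$$

Then some $8K$-smooth $\Phi$ has $\Phi(X_i)=f_i$, $\nabla\Phi(X_i)=\Gamma_i$ and $\inf\Phi\ge\min_i(f_i-\|\Gamma_i\|^2)$.

*Proof.* Let $Q_i^\pm(X)=f_i+\langle\Gamma_i,X-X_i\rangle\pm4K\|X-X_i\|^2$. Put $a=\|X-X_i\|$ and $a'=\|X-X_k\|$. By (9), the affine parts for $i$ and $k$ differ at $X$ by at most $2K(a+a')^2\le4K(a^2+a'^2)$. Hence $Q_k^-\le Q_i^+$.

The function $\min_iQ_i^++4K\|X\|^2$ has the form $\min_i(8K\|X-Z_i\|^2+d_i)$. Its convex envelope $\Psi$ is the Moreau envelope of a polyhedral convex function, so it is convex and $16K$-smooth. Thus $\Phi=\Psi-4K\|X\|^2$ is $8K$-smooth.

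Since $Q_i^-+4K\|X\|^2$ is an affine minorant, $Q_i^-\le\Phi\le Q_i^+$. This gives the interpolation. Finally, $\min_i\inf Q_i^++4K\|X\|^2$ is a convex minorant, which gives the lower bound. ∎

**Step 1: the path satisfies (9).** The coordinates $r$ contribute at most $C_1$ to $K$, so we omit them in Steps 1 and 2. Subtracting the linear function $\langle q_0,\zeta\rangle$ does not affect (9). Let $\tilde\Gamma=\Gamma-(q_0,0)$ and $\tilde f=f-\langle q_0,\zeta\rangle$.

Fix two times $\tau,\tau'$ and let $R=\|X(\tau)-X(\tau')\|$. Let $d_j$ be $p_j$ times the length of the part of $E_j$ between these times. The windows are disjoint and $y$ is non-decreasing, so (6) gives

$$R^2\ge\tfrac9{16}\sum_jd_j^2.$$

If both times lie in $E_j$, then admissibility, (6) and $\|\dot\zeta\|\le2\epsilon\kappa$ give

$$
\|\tilde\Gamma(\tau)-\tilde\Gamma(\tau')\|\le17d_j,\qquad
\Big|\int_\tau^{\tau'}\langle\tilde\Gamma-\tilde\Gamma(\tau),\dot X\rangle\Big|\le\tfrac12(7+1)d_j^2=4d_j^2.
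$$

Otherwise, cut the interval between the two times at the epoch endpoints, where $\tilde\Gamma=0$. Apply the same estimates to each piece, with such an endpoint as base point. This yields

$$
|\tilde f(\tau)-\tilde f(\tau')|\le4\sum_jd_j^2,\qquad\|\tilde\Gamma(\tau)\|,\ \|\tilde\Gamma(\tau')\|\le17\max_jd_j .
$$

In both cases (9) holds with an absolute constant.

**Step 2: sign changes.** For every map $U$ that changes the signs of some coordinates of $y$, add the triples $(UX,f,U\Gamma)$.

At time $\theta$ after the start of $E_j$, we have $\psi\le p_j\theta$ and $y\ge\frac34p_j\theta e_j$ coordinate-wise. So along the path, the $y_t$-entry of $\Gamma$ lies in $[0,\frac43y_t]$.

Let $X,X'$ be points of the path, with gradients $\Gamma,\Gamma'$, and put $R_U=\|X-UX'\|$. Then $R_U\ge\|X-X'\|$. Also $R_U^2\ge\sum(y_t+y'_t)^2$, where the sum runs over the changed signs. Consequently

$$
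\|U\Gamma'-\Gamma'\|\le\tfrac83R_U,\qquad|\langle\Gamma,UX'-X'\rangle|\le\tfrac83\sum y_ty'_t\le R_U^2.
$$

Thus the enlarged family also satisfies (9).

Apply Lemma 5 to its members at the times $\tau_0,\dots,\tau_T$, and average the resulting function over all $U$. We obtain an interpolant $\Phi$ that is even in each $y_t$. Its smoothness constant depends only on $C_1$, and $\Phi(0)-\inf\Phi\le\max_\tau(\|\Gamma\|^2-f)$.

**Step 3: the instance.** Fix a large integer $D$. The variable $x$ consists of $z\in\mathbb R^2$, the coordinates $r$, and $T+2$ blocks of $D$ coordinates each. Let $n=(1,\dots,1)/\sqrt D$. Denote the inner products of the blocks with $n$ by $y_0,\dots,y_{T-1},\tilde z_1,\tilde z_2$. Set $x_0=0$ and

$$F(x)=\Phi(z-\tilde z/\rho,\ y,\ r).$$

The linear map inside $\Phi$ has squared norm at most $2$. So $F$ is $L_0$-smooth for an $L_0$ depending only on $C_1$, and it has the required gap.

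At $x$, the oracle returns $\nabla F(x)$ plus two independent noises.

1. Let $q=\nabla_zF(x)$. If $\|q\|_\infty\le G$, draw $\hat q\in\{-G,G\}^2$ with mean $q$ and put $\xi=\hat q-q$. Otherwise put $\xi=0$. Add $\xi$ to the $z$-coordinates, and add $\xi_in$ to the block of $\tilde z_i$.
2. Find the smallest $t$ with $y_t=0$, if there is one. Add $\pm\frac\sigma2n$ to its block, with a uniform sign.

The law of this oracle depends only on $x$. It is unbiased, and its variance is at most $4G^2+\sigma^2/4\le\sigma^2$.

**Step 4: the run.** Fix one of the finitely many sequences of outcomes $(\hat q,\pm)$ of length $T$. Let $U$ change the sign of $y_t$ exactly when the sign at step $t$ is $+$. We show by induction on $t$ that, as $D\to\infty$, the vector $(z-\tilde z/\rho,y,r)$ at iterate $t$ tends to $UX(\tau_t)$.

Suppose this holds up to iterate $t$. For large $D$ we have $y_s\neq0$ for $s<t$. The blocks with $s\ge t$ are still exactly zero, because $\Phi$ is even in $y_s$ and they have received no noise. So the second noise enters block $t$.

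Next, $\|q\|\to2\epsilon<G$. Hence every $z$-entry returned so far is $\pm G$, and by Definition 1 the scaling of $z$ is exactly $c_u/\rho$. All returned entries in the blocks are $O(D^{-1/2})$, so their scalings tend to $c_u$. The scalings of $r$, if present, are continuous functions of the past gradients.

Write $\mathcal M_t$ for the moving average up to step $t$. In the limit, the increment of $z-\tilde z/\rho$ is

$$
-\frac{m_t}\rho\,\mathcal M_t(q+\xi)+\frac{m_t}\rho\,\mathcal M_t(-q/\rho+\xi)=-m_t\kappa\,\mathcal M_t(q).
$$

The first noise cancels, and we recover the equation for $\zeta$ in (5). Up to $U$, the increment of $y$ tends to $m_t\nu_t$. The increment of $r$ tends to that of noiseless Adam on $H$. This completes the induction.

Now choose $D$ large enough for all outcome sequences at once. Then every run has $\|g_t\|_\infty\le G$ for $t<T$, and $\|\nabla F(x_t)\|\ge\|\nabla_zF(x_t)\|>\epsilon$ for $t\le T$. ∎

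## Appendix C. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Let $\mu$ be the length of $E_j$, and let $\theta\in[0,\mu]$ be the time since its start.

*(a)* Put $h=6b^2/p_j^2\le1$ and $\psi(\theta)=p_j\min(\theta,\mu-\theta,h)$. This choice is admissible, and $\psi^2\le p_j^2h^2\le6b^2$.

For $\theta\le h$, the decrease of $f$ is at most $b^2h=6b^4/p_j^2$. For $\theta>h$, (6) shows that the coordinates $y$ have raised $f$ by at least

$$
\tfrac34p_j^2\int_0^\theta\frac h\theta\min(s,\theta-s)\,ds=\tfrac3{16}p_j^2h\theta\ge b^2\theta .
$$

So there is no net decrease at such times.

*(b)* Put $\Pi=\sqrt\rho\,b_0^2/p_j^2$. For $\theta\le\lfloor\mu/\Pi\rfloor\Pi$, let

$$q(\theta)=2\epsilon\big(\cos(2\pi\theta/\Pi),\ \sin(2\pi\theta/\Pi)\big),$$

and let $q=q_0$ afterwards. We may take $\lambda_j=4\pi\epsilon/\Pi$. Since $2\epsilon/\sqrt\rho\le b_0$ and $p_j<\sqrt6\,b_0$,

$$
\lambda_j\le2\pi p_j^2/b_0\le16p_j,\qquad2\epsilon\kappa\lambda_j=2\pi p_j^2/\sqrt\rho\le7p_j^2.
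$$

So this choice is admissible.

The primitive $\int_0^\theta q$ has norm at most $2\epsilon\Pi$ throughout the epoch. The step function $\bar q$ has norm at most $2\epsilon$. By (3), its jumps inside the epoch have total size at most $\epsilon/2$. Integration by parts bounds the decrease of $f$ by

$$
\kappa\int_0^\theta\langle q,\bar q\rangle\le\kappa\cdot2\epsilon\Pi\cdot\tfrac52\epsilon=\tfrac54b_0^2\Pi\le2\sqrt\rho\,b_0^4/p_j^2.
$$

This proves (b). ∎

**Proof of Theorem 2.** *(a)* On each epoch use the applicable part of Lemma 3, with $b=b_0$. Then $\|\Gamma\|^2\le4\epsilon^2+6b_0^2\le52\epsilon^2$. By (4) and Lemma 2, there is a $T$-hard instance whose gap is at most

$$
52\epsilon^2+6\sqrt\rho\,b_0^4\sum_jp_j^{-2}\le52\epsilon^2+\frac{C\epsilon^4T}{\rho^{3/2}\sigma^2}.
$$

Recall that $L=L_0$. Under (2), this is at most $\Delta$ for $T\le c\rho^{3/2}T_0$.

*(b)* Suppose every epoch either has $p_j^2\ge6b_0^2$ or has length at most an absolute constant $\mu_0$. On epochs of the first kind use Lemma 3(a). On the others take $q=q_0$ and $\psi=0$, which gives loss at most $\mu_0b_0^2\le6\mu_0b_0^4/p_j^2$. By (4) and Lemma 2, the gap is at most

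$$
C\epsilon^2+\frac{C\epsilon^4T}{\rho^2\sigma^2}.
\tag{10}
$$

This is at most $\Delta$ for $T\le c\rho^2T_0$.

It remains to check the supposition. If $L\eta_t\le G_0\gamma_t$ for all $t$, then $m_t\le\gamma_t$, and by (3) every epoch has length at most $9/8$. If instead $\gamma_t\ge\underline\gamma$ for all $t$, then (3) gives $|B_j|\le2/\underline\gamma$. Hence $p_j^2\ge\sigma^2\underline\gamma/648$, which is at least $6b_0^2$ when $\underline\gamma\ge C\gamma_*$. ∎

## Appendix D. Proof of Lemma 4

Replacing $H(r)$ by $G_0^2H(r/G_0)$ shows that we may take $G_0=1$, with the same $m_t$. Let

$$K=10^5,\qquad N=K^2,\qquad W=\lceil\ln(8N^2)/(1-\beta')\rceil .$$

In $u_t$, the gradients preceding the last $W$ have total weight at most $\beta'^{\,W}\le1/(8N^2)$.

We prescribe a force $a_i(\tau)$ for each coordinate $i\le N$, which will be $-\partial_iH(r(\tau))$. Let $\bar a_{i,t}$ and $u_{i,t}$ be Adam's first and second moments of the samples $a_i(\tau_s)$, $s\le t$. On $(\tau_t,\tau_{t+1})$ we set

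$$\dot r_i=\frac{\bar a_{i,t}}{1+\sqrt{u_{i,t}}}.$$

**Step 1: the forces.** On unmarked epochs let $a_i=1$. On a marked epoch $E_j$ let $a_i=a+A_i\chi_i$, with the following ingredients.

The function $a$ depends on the distance to the nearer endpoint of $E_j$. It equals $1$ at distance at most $1$, equals $-1/20$ at distance at least $2$, and is linear in between.

Let $M$ be the set of points of $E_j$ at distance at least $1$ from both endpoints. If epoch $j+1$ exists, give each sample time $\tau_t$ with $t\in B_{j+1}$ the weight $w_t$. These times lie in $E_j$. Let $\Omega$ be the total weight in $M$. If epoch $j+1$ is absent or unmarked, or if $\Omega<1/20$, set $A_i\chi_i=0$ for all $i$.

Otherwise, cut $M$ at the quantiles of the weight into $2N$ consecutive closed intervals $J_1,\dots,J_{2N}$. The union of any $k$ consecutive intervals has weight at least $k\Omega/(2N)$. By Cauchy–Schwarz, each interval contains at least $(40N)^{-2}\|w^{j+1}\|^{-2}$ sample times. This is at least $W$ when $c_1$ is small enough. There are two cases.

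- *Case 1: some $J_l$ has length at most $1$.* Let $I_i$ be this interval for every $i$.
- *Case 2: all $J_l$ are longer than $1$.* Let $I_i=J_{i+2}\cup\dots\cup J_{i+K+1}$.

In both cases put

$$
\chi_i(\tau)=(1-\operatorname{dist}(\tau,I_i))_+,\qquad
A_i=\frac{\sum_{t\in B_{j+1}}w_t\,(1-a(\tau_t))}{\sum_{t\in B_{j+1}}w_t\,\chi_i(\tau_t)}.
\tag{11}
$$

The numerator lies in $[0,\frac{21}{20}\Omega]$. Thus $0\le A_i\le3N$ in Case 1 and $0\le A_i\le3K$ in Case 2.

In all cases $a_i$ equals $1$ at the epoch endpoints, lies in $[-1/20,4N]$, and is $4N$-Lipschitz.

**Step 2: the momentum.** We claim that $0<\bar a_{i,t_j}\le1$ at the start of every epoch, and that $\bar a_{i,t_j}\ge1/18$ if the epoch is marked. For $j=0$ this holds because $\beta_0=0$.

Suppose the claim holds for $j$. If epoch $j$ is unmarked, the momentum stays in $(0,1]$ during it. If it is marked, (3) gives

$$
\bar a_{i,t}\ge\tfrac78\cdot\tfrac1{18}-\tfrac18\cdot\tfrac1{20}\ge\tfrac1{25}\qquad(t_j\le t<t_{j+1}).
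\tag{12}
$$

For an upper bound, note that when (11) is used, the ratios $w_t/\gamma_t$ for $t_j<t<t_{j+1}$ are positive and within a factor $8/7$ of each other. Summing over these $t$,

$$A_i\sum\gamma_t\chi_i(\tau_t)\le\tfrac87\sum\gamma_t(1-a(\tau_t))\le1.$$

Hence $\bar a_{i,t}\le2$ throughout the epoch.

If epoch $j+1$ exists, its initial momentum is positive, because the force at $\tau_{t_{j+1}}$ is $1$. Moreover

$$
\bar a_{i,t_{j+1}}=\Big(1-\sum_{t\in B_{j+1}}w_t\Big)\bar a_{i,t_j}+\sum_{t\in B_{j+1}}w_ta_i(\tau_t).
$$

The last sum is at most $\sum_{t\in B_{j+1}}w_t$, so $\bar a_{i,t_{j+1}}\le1$. It equals $\sum_{t\in B_{j+1}}w_t\ge1/9$ if epoch $j$ is unmarked or if (11) is used. If epoch $j+1$ is marked, the only other possibility is $\Omega<1/20$. The sum is then at least $\frac19-\frac{21}{400}\ge\frac1{18}$. This proves the claim.

**Step 3: the function.** Each $r_i$ is strictly increasing in $\tau$. On marked epochs, (12) and $\sqrt{u_{i,t}}\le4N$ give $\dot r_i\ge1/(125N)$. On unmarked epochs the force is constant. So $a_i$ is a $500N^2$-Lipschitz function of the position $r_i$.

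Extend this function by the constant $1$ outside the range of $r_i$, and let $-H_i$ be its primitive. Put $H(r)=\sum_iH_i(r_i)$. Then $r$ is the noiseless Adam path on $H$, and the bounds on smoothness and on $\|\nabla H\|$ hold.

**Step 4: the rate of increase.** On $(\tau_t,\tau_{t+1})$,

$$
\frac d{d\tau}H(r(\tau))=-\sum_{i=1}^N\frac{a_i(\tau)\,\bar a_{i,t}}{1+\sqrt{u_{i,t}}}\ge-8N^2.
\tag{13}
$$

This proves the first assertion.

On a marked epoch, discard the sample times and all times within distance $2$ of the endpoints. In Case 1, also discard the support of the $\chi_i$. The discarded set has length at most $7$.

At a remaining time $\tau$ we have $a(\tau)=-1/20$. If $A_i\chi_i(\tau)=0$ for all $i$, the derivative in (13) is at least $N\cdot\frac1{20}\cdot\frac1{125N}=\frac1{2500}$.

Otherwise we are in Case 2. There $\chi_i$ vanishes outside the interior of $J_{i+1}\cup\dots\cup J_{i+K+2}$, so $\tau\in J_l$ for some $l\ge2$. Since $J_{l-1}$ contains at least $W$ sample times, the last $W$ sample times before $\tau$ lie in $J_{l-1}\cup J_l$. We split the coordinates into three groups.

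- If $i+3\le l\le i+K+1$, then $J_{l-1}\cup J_l\subset I_i$. The last $W$ forces are therefore at least $A_i-1/20=a_i(\tau)$. If this number is positive, then $\sqrt{u_{i,t}}\ge a_i(\tau)/\sqrt2$. So each of these at most $K-1$ coordinates contributes at least $-3$.
- If $l\in\{i+1,\,i+2,\,i+K+2,\,i+K+3\}$, the contribution is at least $-2A_i\ge-6K$. There are at most four such coordinates.
- For every other coordinate, $\chi_i=0$ on $J_{l-1}\cup J_l$. Then $u_{i,t}\le1+16N^2/(8N^2)=3$, and the contribution is at least $\frac1{20}\cdot\frac1{25}\cdot\frac13=\frac1{1500}$.

The total is at least $(K^2-K-3)/1500-27K\ge1$. Taking $c_1\le1/2500$ proves the second assertion. ∎

## Appendix E. Proof of Theorem 3

If $G\le2C_1G_0$, then $\rho$ is bounded by an absolute constant and Theorem 2(a) suffices. So assume $G>2C_1G_0$, where we may take $C_1\ge1$.

We take $q=q_0$ throughout. We let $H$ be the sum of $k$ copies of the function from Lemma 4, on separate coordinates. It is $C_1$-smooth and has $\|\nabla H\|_\infty<G$, so Lemma 2 applies.

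**(a)** Since $GG_0\le\epsilon^2$ and $G_0\le G$,

$$b_0^2\ge\frac{4\epsilon^2G_0}{G+G_0}\ge2G_0^2.$$

Let $k=\lceil b_0^2/(c_1G_0^2)\rceil$, so that $b_0^2\le kc_1G_0^2\le2b_0^2$. Put $b^2=(1+2C_1/c_1)b_0^2$, and mark the epochs with $p_j^2<6b^2$. A marked epoch satisfies

$$\|w^j\|^2\le24b^2/\sigma^2\le192(1+2C_1/c_1)\gamma_*.$$

This is at most $c_1(1-\beta')$ by the hypothesis on $\beta'$, so Lemma 4 applies.

The coordinates $\zeta$ and $r$ together lower $f$ at rate at most $b_0^2+kC_1G_0^2\le b^2$. On an unmarked epoch, Lemma 3(a) therefore gives loss at most $6b^4/p_j^2$.

On a marked epoch take $\psi=0$. Outside a set of length $7$, the increase of $H$ cancels the decrease due to $\zeta$. The loss is thus at most $7b^2\le42b^4/p_j^2$.

Finally, $\|\Gamma\|^2\le4\epsilon^2+6b^2+kC_1^2G_0^2\le C\epsilon^2$. By (4) and Lemma 2, the gap obeys (10), which proves (a).

**(b)** By (a) we may assume $\epsilon^2<GG_0$, so that $b_0^2\le8G_0^2$. For a constant schedule, $p_1=p_2=\dots\le p_0$. All epochs except the last have the same length, and the last is no longer than the others.

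Fix a large absolute constant $\mu_0$. If all epochs have $p_j^2\ge6b_0^2$, or all have length at most $\mu_0$, the proof of Theorem 2(b) applies.

Otherwise, $p_j^2<6b_0^2$ for all $j\ge1$, and every epoch except possibly the last is longer than $\mu_0$. Mark all epochs, which Lemma 4 allows by the same calculation as in (a). Take $\psi=0$ and $k=\lceil16/c_1\rceil$.

Then $\dot f\ge-CG_0^2$ almost everywhere, and $\dot f\ge8G_0^2$ outside a set of length $7$ in each epoch. For $\mu_0$ large enough, $f$ has no net decrease over any epoch longer than $\mu_0$. Hence $f\ge-CG_0^2$ at all times. Lemma 2 gives a $T$-hard instance with gap at most $C(\epsilon^2+G_0^2)\le\Delta$. ∎
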